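\documentclass[10pt,twocolumn,aps,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Past}{\mathit{Past}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A short proof that estimation factors for quantum spot-checking
are valid and tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum resources that are produced one after another can be certified by
measuring a random few and keeping the rest. Zhang, Seshadri, and Knill showed
that estimation factors turn such spot checks into confidence bounds that hold
under arbitrary dependence between trials and are asymptotically tight. Here, we
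give a simpler proof of this result at full strength. We read an estimation
factor as a likelihood ratio for the coin that selects the trials, which
expresses the expected slack of the bound through binary relative entropies. One
first derivative bounds these by a quadratic, in a form that can be optimized
exactly. No Taylor remainder, minimum number of trials, or asymptotic expansion
is needed. The outcome is a single explicit inequality, valid for every number
of trials and every spot-checking probability. Asymptotic tightness, finite-data
efficiency, and the sufficiency of a constant number of spot checks all follow
from it by substitution.
\end{abstract}

\maketitle

Testing a quantum state usually destroys it. A user who needs both a supply of
states and a guarantee of their quality therefore tests a random subset and
draws conclusions about the others. This procedure, known as spot-checking,
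underlies parameter estimation in quantum key distribution and the certification
of entanglement sources. Its statistical analysis is delicate when the states
are produced in sequence, because the source may drift, have memory, or react to
earlier tests.

Bounds for sampling without replacement~\cite{Serfling,TL} or for Bernoulli
sampling from a fixed population~\cite{KSK} apply when the sampled values do not
react to the choice of sample. The sequential method of Ref.~\cite{GSD} assumes
independent trials. Zhang, Seshadri, and Knill~\cite{ZSK} removed these
restrictions with estimation factors, a tool that originated in randomness
generation~\cite{KZB}. Their main result has two parts. The first is validity:
the confidence bounds hold for any observable with a known lower bound (Thm.~C.1
of Ref.~\cite{ZSK} and the accompanying construction). The second is tightness:
for a source with constant conditional mean and bounded conditional variance,
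the expected slack after $n$ trials is an explicit multiple of $\sqrt n$ at
most, up to $O(1)$ (Thm.~H.2 there). Navarro and Zambrano~\cite{NZ} later
derived spot-checking bounds from Freedman's inequality~\cite{Freedman}. Their
derivation is short, but its validity requires a bounded range and a known bound
on second moments, so it does not recover this result.

In this work, we prove both parts from first principles. The complete proof is
in Apps.~\ref{app:valid} and~\ref{app:tight} and takes about one page. Validity
rests on a standard two-line supermartingale argument, which we keep. The
simplification is in the analysis of tightness. Ref.~\cite{ZSK} bounds a Taylor
remainder by an auxiliary function with a pole, restricts the parameters to stay
clear of that pole, and expands the function separately in three regimes. We
replace these steps with one inequality that has no side conditions. It also
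identifies the $O(1)$ term and drops the assumption of a constant mean.

\noindent\textit{Estimation-factor method.}
We use the setting of Ref.~\cite{ZSK}. Trial $i\in\{1,\dots,n\}$ has a value
$X_i\ge0$ and a selection bit $Y_i$, and the value is seen only if $Y_i=0$. Both
may depend on the history $\Past_i$. The only restriction is free choice: given
$\Past_i$, they are independent of each other. The quantity to be certified is
$S_U=\sum_iY_iU_i$, where either $U_i=X_i$ for all $i$, or
$U_i=\Theta_i:=\Exp(X_i|\Past_i)$ for all $i$.

Fix an error bound $\epsilon\in(0,1)$ and a power $\beta>0$, and write
$L=\ln(1/\epsilon)$. An estimation factor is a function $T_i\ge0$ of the
observations up to trial $i$ for which
\begin{equation}\label{eq:ef}
  R_i:=T_ie^{-\beta Y_iU_i}
  \quad\text{satisfies}\quad \Exp(R_i|\Past_i)\le1 .
\end{equation}
The reported bound and its gap are
\begin{equation}\label{eq:slb}
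  S_{\lb}=\frac1\beta\Big(\sum_{i=1}^n\ln T_i-L\Big),\qquad
  \Delta=S_U-S_{\lb}.
\end{equation}
Since $e^{-\beta\Delta}=\epsilon\prod_iR_i$ has mean at most $\epsilon$, the
bound fails with probability at most $\epsilon$; see App.~\ref{app:valid}. What
remains is to find factors for which $\Exp(\Delta)$ is small.

\noindent\textit{Constructing estimation factors.}
Suppose that each trial is spot-checked with probability $\omega\in(0,1)$ and
kept with probability $q=1-\omega$. Let $\theta_e\ge0$ be a guess for the mean
of $X_i$. Compare the true coin with a fictitious one that looks at $X_i$ and
keeps the trial with probability
\begin{equation}
  p_i=qe^{-Z_i},\qquad Z_i=\beta(X_i-\theta_e).
\end{equation}
The likelihood ratio of the two coins is $p_i/q$ if $Y_i=1$ and $(1-p_i)/\omega$
if $Y_i=0$. It has mean one whatever $X_i$ is, and an unseen $X_i$ enters it
only through $e^{-\beta X_i}$. It is therefore an $R_i$ as in Eq.~\eqref{eq:ef}.
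The corresponding $T_i$ are the extremal factors of Ref.~\cite{ZSK}.

Averaged over the coin, $-\ln R_i$ is the relative entropy of the true coin with
respect to the fictitious one. App.~\ref{app:tight} shows that this is at most
$qZ_i^2/\big(2(\omega-\beta\theta_e)\big)$. Because the denominator is linear in
$\beta$, the substitution
\begin{equation}\label{eq:beta}
  \beta=\frac{\omega}{s+\theta_e},\qquad s>0,
\end{equation}
absorbs it exactly. The same substitution guarantees $p_i<1$, so every $s>0$ is
allowed. If the average of $\Exp\big((X_i-\theta_e)^2\big)$ over the trials is
at most $V$, we obtain
\begin{equation}\label{eq:main}
  \Exp(\Delta)\le\frac{nqV}{2s}+\frac{(s+\theta_e)L}{\omega}.
\end{equation}
For a source with mean $\theta=\theta_e$ and variance $\sigma^2$, the best $s$
gives
\begin{equation}\label{eq:opt}
  \frac{\Exp(\Delta)}{nq}\le
  \sigma\sqrt{\frac{2L}{n\omega q}}+\frac{\theta L}{n\omega q}.
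\end{equation}
With $\omega$ fixed, this is asymptotic tightness. With $n\omega$ fixed, it says
that a constant expected number of spot checks is enough
(App.~\ref{app:constant}). Solving Eq.~\eqref{eq:main} for $n$ gives finite-data
efficiency (App.~\ref{app:efficiency}).

\noindent\textit{Application example.}
In the self-testing example of Ref.~\cite{ZSK}, a spot check returns a
Clauser--Horne--Shimony--Holt score $I=\pm4$. By Kaniewski's
bound~\cite{Kaniewski}, the Bell-state extractability is at least the mean of
$\tfrac12+(I-I_*)/(4\sqrt2-2I_*)$, where $I_*=(16+14\sqrt2)/17$. For
$\Exp(I)=2.7$ this mean is about $0.911$. After a shift that makes its smaller
value zero, the variable has $\theta\approx4.636$ and $\sigma\approx2.042$. At
$\epsilon=0.01$, Eq.~\eqref{eq:opt} bounds the expected gap per unchecked trial
by $0.068$ for $n=10^5$ and $\omega=0.1$, and by $0.065$ for $n=10^9$ and
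$\omega=10^{-5}$. Both experiments use $10^4$ spot checks on average. These are
finite-size guarantees and require no simulation.

\noindent\textit{Discussion.}
The framework, the extremal factors, and the statements being reproved are due
to Ref.~\cite{ZSK}. Bounding errors by products of likelihood ratios goes back
to Ville and Wald~\cite{Ville,Wald}. A guess that affects the quality of a bound
but not its validity appears in Kato's inequality~\cite{Kato} and in confidence
sequences for fully observed data~\cite{HRMS,Mineiro,HC}. Among these, Mineiro's
factor for non-negative variables is the closest to the ones used here. That
literature compares logarithmic factors with quadratics through an inequality of
Fan, Grama, and Liu~\cite{FGL}, and our Lem.~\ref{lem:kl} plays the same role
for spot-checking.

Lem.~\ref{lem:kl} can also be read as a Bernstein-type bound on the moment
generating function of a geometric variable. Bounds of this type are familiar
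(see Ref.~\cite{JLWZ} for geometric tails), and Eq.~\eqref{eq:beta} is modeled
on the usual way to optimize them~\cite{BLM}. Our contribution is to see that
the expected gap has this form, and that using it removes all asymptotics from
the proof. App.~\ref{app:compare} compares the arguments step by step.

\noindent\textit{Conclusion.}
We derived the validity and tightness of estimation-factor spot-checking from a
comparison of two coins. The likelihood ratio has mean one, which gives
validity, and the relative entropy is at most quadratic, which gives tightness.
As in Ref.~\cite{ZSK}, tightness refers to the order of the expected gap. We do
not claim that the leading constant is optimal among all confidence bounds. The
lower bound on $X_i$ is what keeps $p_i$ below one, so variables that are
unbounded on both sides remain outside the argument.

\clearpage
\onecolumngrid
\appendix

\section{Notation and preliminaries}
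\label{app:prelim}

We keep the notation of the main text and assume free choice throughout. The
history $\Past_{i+1}$ determines $\Past_i$, the observations made in trial $i$,
and that trial's contribution to $S_U$. For $U=\Theta$, unobserved values
therefore need not belong to the history. An estimation factor must satisfy
Eq.~\eqref{eq:ef} for every distribution that the model of the experiment
allows. Each proof below fixes an arbitrary such distribution, which need not be
discrete.

A known lower bound $X_i\ge b$ is reduced to $b=0$ by subtracting $b$. This
changes $S_U$ by the observed amount $bC_n$, where $C_n=\sum_iY_i$. We permit
$\Theta_i=\infty$ and $T_i=0$, with the conventions $0\cdot\infty=0$,
$e^{-\infty}=0$, and $\ln0=-\infty$. The gap then lies in $(-\infty,\infty]$,
and Eqs.~\eqref{eq:ef} and~\eqref{eq:slb} give the identity
\begin{equation}\label{eq:identity}
  \beta\Delta=L-\sum_{i=1}^n\ln R_i .
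\end{equation}
Validity will follow by exponentiating this identity, and tightness by averaging
it.

\section{Estimation-factor theorem}
\label{app:valid}

\begin{theorem}[Validity; Thm.~C.1 of Ref.~\cite{ZSK}]\label{thm:valid}
For any estimation factors $T_1,\dots,T_n$ of power $\beta$,
\begin{equation}\label{eq:valid}
  \Prob(S_{\lb}\ge S_U|\Past_1)\le\Exp(e^{-\beta\Delta}|\Past_1)\le\epsilon .
\end{equation}
\end{theorem}

The theorem and its proof also hold when $Y_i$ takes values in
$\{0,1,2,\dots\}$, with $Y_iU_i$ replaced by $\ind{Y_i=1}U_i$. Early stopping is
the case where $Y_i=0$ and $T_i=1$ after the stop. By Jensen's inequality,
Eq.~\eqref{eq:valid} implies $\Exp(\Delta)\ge L/\beta>0$, which contains
Prop.~H.1 of Ref.~\cite{ZSK}.

\begin{proof}
The first inequality holds because $\ind{\Delta\le0}\le e^{-\beta\Delta}$. By
Eq.~\eqref{eq:identity}, $e^{-\beta\Delta}=\epsilon R_1\cdots R_n$. Since
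$\Past_i$ determines $R_1,\dots,R_{i-1}\ge0$ and $\Exp(R_i|\Past_i)\le1$,
conditioning on $\Past_n,\dots,\Past_1$ in turn removes the factors one at a
time.
\end{proof}

The next lemma supplies the factors, which are those of Ref.~\cite{ZSK}. It
assumes nothing about the moments of $X_i$.

\begin{lemma}\label{lem:factor}
Let $\omega=\Prob(Y_i=0|\Past_i)\in(0,1)$, $q=1-\omega$, and $0\le t\le1/q$,
where $\omega$ and $t$ may depend on the observed past. Then
\begin{equation}\label{eq:factor}
  T_i=Y_i\,t+(1-Y_i)\,\frac{1-qte^{-\beta X_i}}{\omega}
\end{equation}
is an estimation factor for both $U=X$ and $U=\Theta$.
\end{lemma}

\begin{proof}
The function $p(x)=qte^{-\beta x}$ is convex and maps $[0,\infty]$ into $[0,1]$,
so $T_i\ge0$. By free choice,
$\Exp(R_i|\Past_i)=\Exp\big(p(U_i)+1-p(X_i)\,\big|\,\Past_i\big)$. This equals
$1$ for $U=X$, and it is at most $1$ for $U=\Theta$ by Jensen's inequality.
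\end{proof}

\section{Asymptotic tightness of the confidence bounds}
\label{app:tight}

From here on, $\omega\in(0,1)$ is a constant and $q=1-\omega$. The relative
entropy of a coin of bias $q$ with respect to one of bias $qe^{-z}$ is
\begin{equation}\label{eq:g}
  g(z)=qz-\omega\ln\frac{1-qe^{-z}}{\omega}.
\end{equation}

\begin{lemma}\label{lem:kl}
If $0<c\le\omega$ and $z\ge c-\omega$, then $g(z)\le qz^2/(2c)$.
\end{lemma}

\begin{proof}
On the interval $[c-\omega,\infty)$, which contains $0$, we have
$qe^{-z}\le e^{-\omega-z}<1$. Thus $g$ is smooth there, and $g(0)=0$. By the
mean value theorem, $e^z-1=ze^{rz}$ for some $r=r(z)\in[0,1]$. Using also
$e^{-rz}\ge1-rz$, we find
\begin{equation}
  g'(z)=\frac{q\,(e^z-1)}{e^z-1+\omega}=\frac{qz}{z+\omega e^{-rz}},
  \qquad
  z+\omega e^{-rz}\ge\omega+(1-\omega r)z\ge\omega+\min(z,0)\ge c .
\end{equation}
Hence $g'(z)$ lies between $0$ and $qz/c$. Integrating from $0$ to $z$ proves
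the claim for either sign of $z$.
\end{proof}

\begin{theorem}[Tightness]\label{thm:tight}
Suppose that $X_i\ge0$ and $\Prob(Y_i=0|\Past_i)=\omega$ for all $i$. Choose any
$\theta_e\ge0$ and $s>0$, and put $\beta=\omega/(s+\theta_e)$ and
$t=e^{\beta\theta_e}$. Then Eq.~\eqref{eq:factor} defines identical estimation
factors for all trials and for both choices of $U$. If
$\sum_i\Exp\big((X_i-\theta_e)^2\big)\le nV<\infty$, they satisfy
\begin{equation}\label{eq:gap}
  \Exp(S_U)-\Exp(S_{\lb})\le\frac{nqV}{2s}+\frac{(s+\theta_e)L}{\omega}.
\end{equation}
In particular, suppose that $\Exp(X_i|\Past_i)=\theta$ and
$\Var(X_i|\Past_i)\le\sigma^2$ for finite constants $\theta\ge0$ and $\sigma>0$.
Then the choice $s=\sigma\sqrt{nq\omega/(2L)}$ gives, for every $n\ge1$,
\begin{equation}\label{eq:tight}
  \Exp(S_{\lb})\ge\Exp(S_U)
  -\sqrt{\frac{n(1-\omega)\ln(1/\epsilon)}{2\omega}}
   \left(\frac{(\theta-\theta_e)^2}{\sigma}+2\sigma\right)
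  -\frac{\theta_e\ln(1/\epsilon)}{\omega}.
\end{equation}
\end{theorem}

Eq.~\eqref{eq:tight} is Thm.~H.2 of Ref.~\cite{ZSK}, with the same leading term.
There, the last term is an unspecified $O(1)$ and $n$ must be sufficiently
large. The factors do not depend on the unknown $\theta$, and the confidence
bound stays valid if the assumptions on the moments fail.

\begin{proof}
Since $\beta\theta_e<\omega$, we have $qt<qe^{\omega}\le1$. So
Lem.~\ref{lem:factor} applies, and $\ln T_i$ is bounded. Because
$\Exp(Y_i\Theta_i)=q\Exp(X_i)=\Exp(Y_iX_i)<\infty$, it is enough to prove
Eq.~\eqref{eq:gap} for $U=X$.

Let $Z_i=\beta(X_i-\theta_e)$. Then $-\ln R_i$ equals $Z_i$ if $Y_i=1$ and
$-\ln\big((1-qe^{-Z_i})/\omega\big)$ if $Y_i=0$. As $\omega$ is constant, free
choice makes $Y_i$ independent of $X_i$, so $\Exp(-\ln R_i)=\Exp(g(Z_i))$.
Moreover, $Z_i\ge-\beta\theta_e=\beta s-\omega$. Eq.~\eqref{eq:identity} and
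Lem.~\ref{lem:kl} with $c=\beta s$ now give
\begin{equation}
  \Exp(\Delta)=\frac L\beta+\frac1\beta\sum_{i=1}^n\Exp(g(Z_i))
  \le\frac L\beta+\frac q{2s}\sum_{i=1}^n\Exp\big((X_i-\theta_e)^2\big),
\end{equation}
which proves Eq.~\eqref{eq:gap}. For Eq.~\eqref{eq:tight}, insert
$V=\sigma^2+(\theta-\theta_e)^2$ and the stated $s$.
\end{proof}

This completes the proof of the main result. The next two sections read off the
further performance claims of Ref.~\cite{ZSK}.

\section{Constant expected number of spot-checked trials}
\label{app:constant}

\begin{corollary}\label{cor:constant}
In the setting of Eq.~\eqref{eq:tight}, let $\theta_e=\theta$ and
$\omega=\bar n_s/n$ with $\bar n_s>0$. For every $n>\bar n_s$,
\begin{equation}\label{eq:constant}
  \Exp(\Delta/n)\le\sigma\sqrt{\frac{2L}{\bar n_s}}+\frac{\theta L}{\bar n_s}.
\end{equation}
If the trials are also independent and $U=\Theta$, then
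$\sqrt{\Var(\Delta/n)}\le\sigma/\sqrt{\bar n_s}+\theta\sqrt{2L}/\bar n_s$.
\end{corollary}

Neither bound depends on $n$. App.~G of Ref.~\cite{ZSK} obtains the same leading
terms asymptotically for independent and identically distributed trials. It
assumes $\bar n_s>32(\theta/\sigma)^2L$ and, for the variance, a finite fourth
moment.

\begin{proof}
Divide Eq.~\eqref{eq:tight} by $n$ and use $q\le1$ to get
Eq.~\eqref{eq:constant}. For the variance, note that $\ln R_i=(1-Y_i)h(Z_i)$
with $h(z)=\ln\big((1-qe^{-z})/\omega\big)$. We have $h(0)=0$ and, for
$z\ge\beta s-\omega$,
$0<h'(z)=q/(e^z-q)\le q/(z+\omega)\le q/(\beta s)$.
Hence $|h(Z_i)|\le q|X_i-\theta|/s$ and
$\Var(\ln R_i)\le\omega q^2\sigma^2/s^2$. By Eq.~\eqref{eq:identity} and
independence,
\begin{equation}
  \Var(\Delta/n)\le\frac{\omega q^2\sigma^2}{n\beta^2s^2}
  =\frac{q^2\sigma^2}{\bar n_s}\Big(1+\frac\theta s\Big)^2 .
\end{equation}
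Insert $s=\sigma\sqrt{q\bar n_s/(2L)}$ and use $q\le1$.
\end{proof}

\section{Finite-data efficiency}
\label{app:efficiency}

\begin{corollary}\label{cor:efficiency}
In the setting of Eq.~\eqref{eq:gap}, let $V,\delta>0$ and $s=V/\delta$. Then
$\Exp(\Delta)\le nq\delta$ whenever
\begin{equation}\label{eq:nmin}
  n\ge\frac{2L\,(V+\theta_e\delta)}{\omega q\,\delta^2}.
\end{equation}
\end{corollary}

For trials with mean $\theta\ge\delta$ and variance at most $\sigma^2$, App.~I
of Ref.~\cite{ZSK} uses $\theta_e=\theta-\delta$. Then $V=\sigma^2+\delta^2$ and
$V+\theta_e\delta=\sigma^2+\theta\delta$. This recovers the bound
$2L(\sigma^2+\delta^2)(1+O(\delta))/(\omega q\delta^2)$ proved there for small
$\delta$.

\begin{proof}
The first term in Eq.~\eqref{eq:gap} equals $nq\delta/2$, and
Eq.~\eqref{eq:nmin} says that the second is at most $nq\delta/2$.
\end{proof}

\section{Comparison to other proofs}
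\label{app:compare}

\subsection{The proof of Zhang, Seshadri, and Knill}

Thm.~\ref{thm:valid} and Lem.~\ref{lem:factor} use the same tools as
Ref.~\cite{ZSK}, namely the tower property and the inequalities of Markov and
Jensen. Since we check Eq.~\eqref{eq:ef} directly given the past, we do not need
the reduction to single-trial models or the equivalence of the two targets
(Lems.~C.2 and~C.3 there).

For tightness, Lem.~E.1 of Ref.~\cite{ZSK} bounds a second derivative by its
largest value. This multiplies the quadratic term by
$B(\beta\theta_e)$, where $B(z)=\omega^2e^z/(1-qe^z)^2$. The power is chosen as
if $B$ were $1$, and that choice must then be justified in each regime:
\begin{enumerate}
\item For fixed $\omega$, App.~H derives a threshold on $n$ above which the
factor is non-negative, and then expands $B$ in $1/\sqrt n$.
\item That expansion is not uniform in $\omega$. For fixed $n\omega$, App.~G
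therefore uses an estimate from App.~F of the region where $B\le2$, and expands
$B$ again in $1/n$.
\item For a prescribed gap $\delta$, App.~I checks another feasibility condition
and expands $B$ in $\delta$.
\end{enumerate}
Lem.~\ref{lem:kl} has $\omega/(\omega-\beta\theta_e)$ in place of
$B(\beta\theta_e)$. Its whole effect is to add $\theta_e/\omega$ to $1/\beta$,
which also makes the factor positive. All three feasibility conditions and all
three expansions disappear.

\subsection{The proof through Freedman's inequality}

Thm.~4 of Ref.~\cite{NZ} applies Freedman's inequality to the martingale with
increments $Y_i\Theta_i-(q/\omega)(1-Y_i)X_i$. This gives a two-sided interval,
which is guaranteed only if the assumed bounds on the increments and their
conditional second moments are correct. The result proved here allows $X_i$ to
be unbounded above, and it attains the variance-dependent gap of
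Eq.~\eqref{eq:tight} while remaining valid for sources of any variance. Its
proof invokes no concentration inequality beyond Markov's.

\end{document}
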